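# Self-triggered control under arbitrarily long loss bursts: exact criteria and a tower law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered controllers that send one input value per packet can be made robust to $P$ consecutive packet losses, provided that a design condition is feasible. We ask for which plants a stabilizing controller exists for *every* $P$. For unconstrained, exactly known, discrete-time linear plants with a hold actuator, we prove two necessary and sufficient conditions, neither of which depends on the bandwidth. If one bound on the sampling interval must serve all $P$, the condition involves unstable eigenvalues that differ by roots of unity. If the intervals are unrestricted and may be chosen after the acknowledgment arrives, equal moduli take the place of roots of unity. For a planar single-input oscillator with an unstable eigenvalue $\lambda$ and a Diophantine angle, the longest interval must then be a tower of exponentials of height $P+O(1)$. If each interval is fixed before the acknowledgment arrives, an unstable oscillator can be stabilized for every $P$ exactly when $\inf_{h\ge1}|\operatorname{Im}\lambda^h|=0$.

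## I. Introduction

A controller in a networked control system (NCS) has to economize on transmissions and cope with their loss. Wildhagen, Pezzutto, Schenato and Allgöwer [1] treat both issues by self-triggered min-max model predictive control. Their traffic obeys a token bucket, at most $P$ consecutive packets are lost, and each packet carries one input value, in contrast to packetized control [2]. Their guarantees rest on a periodic terminal controller obtained from a matrix inequality. Related conditions exist for bounded loss [3] and for uncertain sampling intervals [4], and [5] bounds from below the number of jammed transmissions needed to defeat a self-triggered controller.

When such a condition fails for large $P$, it is unclear whether the design or the architecture is at fault. A self-triggered controller cannot choose which packet arrives, but it does choose the times of all attempts. Longer holds can even be better than shorter ones, as observed for a lossless oscillator in [6].

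The closest exact results concern other information patterns. Jungers, Kundu and Heemels [7] decide stabilizability under constrained losses when the input may depend on the entire loss sequence. For real-time control, this gives necessary conditions only. In estimation, Mo and Sinopoli [8] single out eigenvalues of equal modulus, and Park and Sahai [9], [10] show that eigenvalues differing by roots of unity govern the tolerance to random and adversarial erasures. There, these coincidences are harmful.

In this paper, we show that the same coincidences are what allows self-triggered control to survive every loss bound. First, we characterize the plants for which this is possible in the architecture of [1] with one bound on the sampling interval. Second, we characterize those for which it is possible when the acknowledgment may reset an unrestricted timer. Both results allow several inputs, Jordan blocks and eigenvalues on the unit circle, and the converses cover all deterministic causal controllers. Third, for a planar oscillator, we determine the effect of the acknowledgment timing and the necessary length of the intervals.

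Section II describes the NCS, Section III states the results, and Section IV gives examples. Section V concludes. All proofs of the theorems are in the Appendix.

*Notation:* $\mathbb N=\{1,2,\dots\}$, and $\mathrm i$ is the imaginary unit. An eigenvalue is unstable if its modulus exceeds one. We write $\log^*a$ for the number of applications of $\log_2$ needed to bring $a$ to at most one.

## II. Setup

### A. Plant and actuator

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m .$$
Throughout, $(A,B)$ is stabilizable, and there are no state or input constraints. At instants $t_0=0$ and $t_{k+1}=t_k+\Delta(t_k)$, with $\Delta(t_k)\in\mathbb N$, the sensor measures $x(t_k)$ and transmits a value $v(t_k)$. If the packet is delivered, then $u(t_k)=v(t_k)$. At all other times, the actuator applies the stored value $w(t)=u(t-1)$, where $w(0)$ is given.

### B. Network

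A loss sequence is *admissible* if it contains at most $P$ consecutive losses. The token bucket gains $g$ tokens per step, pays $c$ per transmission and has size $b$, where $1\le g\le c\le b$. Its level starts at no less than $c-g$ and must stay nonnegative. We only use that this holds whenever all intervals are at least $M=\lceil c/g\rceil$.

### C. Controller and acknowledgments

A controller is any deterministic rule for $v(t_k)$ and $\Delta(t_k)$. It may be nonlinear, have memory and depend on $P$.

- A **late** controller knows $w(0)$, the measurements so far, and the fate of the packets sent before $t_k$. This is the protocol of [1].
- A **prompt** controller may also use the fate of the packet sent at $t_k$ when it chooses $\Delta(t_k)$.

Every late controller is also a prompt one.

A controller *tolerates $P$ losses* if it respects the token bucket and there are $K,\alpha>0$ such that
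$$|x(t)|+|u(t)|\le Ke^{-\alpha t}\big(|x(0)|+|w(0)|\big)$$
for all initial conditions and admissible loss sequences. It *fails at $P$* if some initial condition and admissible loss sequence make $x$ unbounded. Our statements about failure also cover controllers that ignore the token bucket.

### D. Overall NCS

Let $\xi=(x,w)$, and let $\delta=v-w$ be the increment at a delivery. Let $h_1<\dots<h_{P+1}$ be the offsets of the next $P+1$ transmissions if the first $P$ of them are lost. We call this set a *schedule*. The network can make any of these transmissions the next delivery, at which the state is
$$\xi^+=\mathcal A^{h_i}(\xi+\mathcal B\delta),\qquad 
\mathcal A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad 
\mathcal B=\begin{bmatrix}0\\I\end{bmatrix}.\tag{1}$$

## III. Tolerance to every loss bound

### A. General plants

Let $(A_u,B_u)$ be the spectral projection of the plant onto its unstable subspace $X_u$. For a real $A_u$-invariant subspace $V\subsetneq X_u$, let $(\bar A,\bar B)$ be the induced pair on $X_u/V$. Consider the following conditions.

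**(C1)** For every such $V$, the complex range of $\bar B$ contains a nonzero sum of eigenvectors of $\bar A$ whose eigenvalues have *roots of unity as their ratios*. Equivalently, it contains an eigenvector of some power $\bar A^q$, $q\in\mathbb N$.

**(C2)** For every such $V$, the complex range of $\bar B$ contains a nonzero sum of eigenvectors of $\bar A$ whose eigenvalues have *the same modulus*.

**Theorem 1.** *If (C1) holds, then for every token bucket there is a $\overline\Delta$ such that, for every $P$, some late controller with intervals at most $\overline\Delta$ tolerates $P$ losses. If (C1) does not hold, then for every $\overline\Delta$ there is a $P$ at which every prompt controller with intervals at most $\overline\Delta$ fails.*

**Theorem 2.** *If (C2) holds, then for every token bucket and every $P$, some prompt controller tolerates $P$ losses. If (C2) does not hold, then there is a $P$ at which every prompt controller fails.*

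The proofs are in Appendices A–C. Under (C1), attempts in one residue class steer the unstable modes into the same subspace, whichever attempt succeeds. Under (C2), this can only be arranged approximately, and each later attempt has to match the phases more accurately.

*Remark 1.* Either condition can be checked in at most $\dim X_u$ steps. Start from $V=0$, find a vector of the required kind, enlarge $V$ by the invariant subspace generated by its real and imaginary parts, and repeat. The condition holds exactly when this reaches $X_u$. Indeed, given any proper invariant $V'$, the first chosen vector that is nonzero modulo $V'$ has the required form on $X_u/V'$.

*Remark 2.* If controllers with the fixed period $M$ tolerate every $P$, then $\operatorname{rank}B_u=\dim X_u$ (Appendix B). Hence the terminal cost decrease required in [1] can hold for all $P$ only if there is an independent input for each unstable dimension. In contrast, (C1) holds for some single-input plants of every unstable dimension.

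### B. The planar oscillator

By an *oscillator* we mean a plant with $n=2$, $m=1$, $B\ne0$ and nonreal eigenvalues $\lambda=\rho e^{\mathrm i\theta}$ and $\bar\lambda$, where $\rho>1$. It always satisfies (C2), and it satisfies (C1) exactly when $\theta/\pi$ is rational.

**Theorem 3.** *For an oscillator, let $\nu=\inf_{h\in\mathbb N}|\operatorname{Im}\lambda^h|$. If $\nu=0$, then for every token bucket and every $P$, some late controller tolerates $P$ losses. If $\nu\rho^P>\rho+1$, then every late controller fails at $P$.*

For fixed $\rho$, the angles with $\nu=0$ form a dense $G_\delta$ set of measure zero. Call $\theta$ *Diophantine* if there are $\nu_0,\tau>0$ with
$$|\sin h\theta|\ge \nu_0h^{-\tau}\qquad\text{for all }h\in\mathbb N.\tag{2}$$
Almost every angle is Diophantine. By Baker's theorem [11, Thm. 3.1], (2) also holds whenever $\lambda$ is algebraic and $\theta/\pi$ is irrational. It implies $\nu>0$.

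**Theorem 4.** *Fix an oscillator and a token bucket. Let $\Delta^*(P)$ be the least bound on the intervals with which a prompt controller can tolerate $P$ losses. Then $\log^*\Delta^*(P)\le P+O(1)$. If $\theta$ is Diophantine, then*
$$\log^*\Delta^*(P)=P+O(1).$$

Thus, for almost every oscillator, exponential back-off is too slow for large $P$. The proofs are in Appendix D, together with that of the following consequence.

**Corollary 1.** *Let $m=1$. Then (C2) holds exactly when the unstable eigenvalues are simple and have one modulus, and (C1) holds exactly when they are simple and have the same $q$-th power for some $q$. If $A$ has algebraic entries, then late controllers with unrestricted intervals can tolerate every $P$ if and only if (C1) holds.*

## IV. Examples

We use the token bucket of the example in [1], for which $M=3$. In suitable coordinates $x\in\mathbb C$, any oscillator reads
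$$x(t+1)=u(t)+\lambda\big(x(t)-u(t)\big),\qquad u(t)\in\mathbb R.\tag{3}$$

For $\lambda=2+\mathrm i$, the integer $\operatorname{Im}\lambda^h$ never vanishes, because $2\pm\mathrm i$ are nonassociate Gaussian primes. Hence $\nu=1$. Since $5>\sqrt5+1$, every late controller fails already at $P=2$, at any bandwidth. Prompt controllers tolerate every $P$, with tower-sized intervals.

The more unstable oscillator $\lambda=2+2\mathrm i$ tolerates every $P$ with a late controller and $\overline\Delta=8$. First deliver $v=\operatorname{Re}x$, using attempts four steps apart, and continue with the schedule $10,14,\dots,10+4P$. At these offsets $\lambda^h$ is purely imaginary, so $x$ is real at the next delivery. From then on, use the schedule $8,16,\dots,8(P+1)$ and $v=x\Lambda^{P+1}/(\Lambda^{P+1}-1)$, where $\Lambda=\lambda^8=4096$. This gives the contraction
$$x^+=\Big(1-\frac{\Lambda^i-1}{\Lambda^{P+1}-1}\Big)x,\qquad 1\le i\le P+1 .$$
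At the two changes of schedule, the transmission already committed at offset 4 repeats the stored input. Only the intervals 4, 6 and 8 occur.

Finally, with $B=[1\;\,1]^\top$, the plant $A=\operatorname{diag}(2,-2)$ satisfies (C1), whereas $A=\operatorname{diag}(1.01,1.02)$ violates even (C2).

## V. Summary and outlook

We have characterized the plants that tolerate every loss bound in two settings: with a common bound on the sampling interval, and with unrestricted intervals and prompt acknowledgments. For unrestricted intervals and late acknowledgments, we have settled oscillators and single-input plants with algebraic $A$. The general case of that third setting remains open; (C1) is sufficient and (C2) is necessary. Our controllers establish existence only, and we claim no decay rate or robustness margin that is uniform in $P$.

## Appendix

### A. Coordinates

By the Hautus test, $(\mathcal A,\mathcal B)$ is stabilizable. Its unstable part is isomorphic to $(A_u,B_u)$ through $y=(A_u-I)x_u+B_uw$. Its stable part decays exponentially whenever the increments do, so we discard it. What remains is a controllable pair, again written $(\mathcal A,\mathcal B)$, on $X=X_u\oplus X_c$. Here $X_c\ne0$ belongs to the eigenvalues of modulus one, and $\mathcal B=(B_u,B_c)$.

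Let $R$ multiply the generalized eigenspace of each eigenvalue $\lambda$ by $\lambda/|\lambda|$, and put $D=R^{-1}\mathcal A$. Both are real polynomials in $\mathcal A$, so they commute and pass to invariant subspaces and quotients. The spectrum of $D$ is positive. Over $\mathbb C$, $\ker(D-\rho I)$ is the sum of the eigenspaces of $\mathcal A$ with modulus $\rho$.

Choose an inner product in which $R$ is orthogonal and $X_u\perp X_c$. The closure $G$ of $\{R^h:h\in\mathbb N\}$ is a compact abelian group, and every tail of the sequence $R^h$ is dense in it.

### B. Proof of the converses in Theorems 1 and 2

For a quotient $(\bar A,\bar B)$, let $C$ be a matrix whose kernel is the range of $\bar B$. If (C1) or (C2) is violated on this quotient, then $C\ne0$, since $\bar A$ has an eigenvector.

**Lemma 1.** *Suppose that $C\ne0$ and that every schedule used by a prompt controller satisfies*
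$$\max_i|C\bar A^{h_i}z|\ge2|Cz|\qquad\text{for all }z.\tag{4}$$
*Then the controller fails at $P$.*

*Proof.* The velocity $z(t)=x_u(t+1)-x_u(t)$, taken modulo $V$, evolves by $\bar A$, apart from jumps in $\ker C$ at deliveries. Choose $x(0)$ with $Cz(0)\neq0$; this quantity does not depend on the input. Deliver the first packet, and then always deliver an attempt that attains the maximum in (4). Then $|Cz|$ at least doubles from one delivery to the next, so $x$ is unbounded. ∎

We use below that the least singular value of $\bar A^h$ tends to infinity.

*Suppose (C1) is violated.* By the Hautus test, $(C,\bar A^q)$ is observable for every $q$. Van der Waerden's theorem [12] gives a number $W$ such that every coloring of $W$ consecutive integers with $\overline\Delta$ colors has a monochromatic $n$-term progression.

For $P\ge W$, color the $W$ integers starting at $h_{P+2-W}$ by their distance to the first $h_i$ that is not smaller. After a shift, we obtain a progression $h,h+q,\dots,h+(n-1)q$ in the schedule, with $q\le W$ and $h\ge P+2-W$. Observability gives
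$$\max_{0\le j<n}|C\bar A^{h+jq}z|\ge\kappa|\bar A^hz|,$$
with one $\kappa>0$ for all $q\le W$. This implies (4) for large $P$.

For Remark 2, take $V=0$ and $q=M$, and apply the same estimate to the last $n$ attempts, modulo the unobservable subspace of $(C,A_u^M)$.

*Suppose (C2) is violated.* Then there is a $\kappa>0$ with
$$|Cy|+|(D-\rho I)y|\ge2\kappa|y|\tag{5}$$
for all $y$ in the quotient and all eigenvalues $\rho$ of $D$ on it. We claim that $|C\bar A^hz|\ge\kappa|\bar A^hz|$ for all but $N_0$ integers $h$, where $N_0$ does not depend on $z$. For large $P$, every schedule then contains a large nonexceptional $h_i$, which gives (4).

In a basis adapted to the generalized eigenspaces of $D$, each coordinate of $D^hz$ has the form $f(h)=\rho^hp(h)$ with $\deg p<n$. Ignore those that vanish identically. Let $c_0>0$ be a lower bound on $|\ln(\rho/\tilde\rho)|$ for distinct eigenvalues, and fix $\varepsilon\in(0,1)$. There is a $J$, independent of $z$, such that
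$$|p'(t)/p(t)|\le c_0/4,\qquad |p(t+1)/p(t)-1|\le\varepsilon$$
whenever the real number $t$ has distance at least $J$ from the complex zeros of all these polynomials. Discard the other $t$, which lie in at most $n^2$ intervals of length at most $2J$.

At most $n^2+1$ intervals remain. On each, if $f$ and $\tilde f$ belong to different eigenvalues, the derivative of $\ln|f/\tilde f|$ has modulus at least $c_0/2$. Discard also the $t$ with $\varepsilon\le|f/\tilde f|\le1/\varepsilon$. The number of discarded integers is bounded independently of $z$.

At any other $h$, let $\rho$ belong to the largest coordinate. Coordinates of other eigenvalues are at most $\varepsilon$ times as large, and every polynomial changes by a relative amount of at most $\varepsilon$ in one step. Hence $|(D-\rho I)D^hz|\le K\varepsilon|D^hz|$, with $K$ independent of $z$ and $\varepsilon$. Since $R$ is an isometry commuting with $D$, the same holds with $\bar A^hz$ in place of $D^hz$. Taking $K\varepsilon\le\kappa$ and using (5) proves the claim. ∎

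### C. Proof of sufficiency in Theorems 1 and 2

**1) A game.** In each round, the controller chooses $\delta$ and a schedule, the network chooses $h_i$, and the state follows (1).

- Under (C2), we allow all schedules whose first offset and gaps are at least $M$.
- Under (C1), we require $h_1\ge L+M$ and gaps in $[M,L]$. The constant $L\ge2M$ is fixed in step 3 and does not depend on $P$.

A state is *winning* for an open target if the controller can force the target to be reached in finitely many rounds. The network has finitely many choices, so the strategy is a finite tree, and the same tree works for nearby states. The winning set is therefore open. Moreover, a state is winning if, for some $\delta$, the set of $h$ with a winning successor contains an allowed schedule. Under (C2), infinitely many such $h$ suffice.

**Proposition 1.** *In either game, every state is winning for the target $|\xi|<1/2$.*

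We first deduce the theorems. Cover the unit sphere by finitely many trees, scale them to the current state, and repeat. This yields a strategy with offsets bounded by some $\bar h$, under which the state and the increments are bounded by $Ke^{-\alpha t}|\xi(0)|$.

To implement it, transmit every $M$ steps until the first delivery. At each attempt, send the update that the strategy prescribes if this attempt ends the round. A prompt controller can switch to the new schedule immediately after a delivery.

A late controller commits to the interval $h_{i+1}-h_i$ at attempt $i\le P$, and to $M$ at attempt $P+1$. Under (C1), it thus learns of a delivery within $L$ steps. At least $M$ steps remain until the new $h_1$. It fills them with intervals in $[M,2M]$, resending the stored input, which has no effect whether delivered or lost. The $P+1$ scheduled attempts are consecutive transmissions, so one of them succeeds. Hence $\overline\Delta=L$ works.

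**2) A chain.** Either condition gives invariant subspaces $0=V_0\subsetneq\dots\subsetneq V_r=X_u$, subspaces $U_j\subseteq\mathbb R^m$ and numbers $\rho_j>1$ such that

- $V_j=V_{j-1}+\operatorname{span}(GB_uU_j)$;
- $B_u$ maps $U_j$ injectively into $V_j/V_{j-1}$;
- $D=\rho_jI$ on $V_j/V_{j-1}$.

Under (C2), let $B_uU_j$ be spanned, modulo $V_{j-1}$, by a nonzero real or imaginary part of the vector provided by the condition. Then $\dim U_j=1$. Under (C1), use the span of both parts. Then all spaces $V_{j-1}+B_uU_j$ are $R^q$-invariant for a common $q$.

**3) An auxiliary game.** Until step 5, assume that $\mathcal A=R$ on $X_c$. For $0\ne p\in X_c$ and $\Gamma\in G$, let $\chi(\Gamma)\delta=\langle p,\Gamma^{-1}B_c\delta\rangle$. Consider the game on $X_u\times\mathbb R\times G$ with the same schedules and
$$y^+=\mathcal A^h(y+B_u\delta),\qquad a^+=a+\chi(\Gamma)\delta,\qquad \Gamma^+=R^h\Gamma .$$
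Let $O$ be its winning set for the target $\{|y|<1,\ a>1\}$.

We now fix $L$. For each $U\in\{U_1,\dots,U_r,\mathbb R^m\}$, let $\mu$ be the maximum of $\chi(\Gamma)d$ over $\Gamma\in G$ and unit vectors $d\in U$. As $p$ varies, the restrictions of $\chi$ to $G\times U$ lie in a finite-dimensional space of continuous functions, on which $\mu$ is a norm. So there is an $\eta>0$, independent of $p$, with
$$\|\Gamma-\Gamma'\|<2\eta\ \Longrightarrow\ |(\chi(\Gamma)-\chi(\Gamma'))d|\le\mu|d|/4\quad(d\in U).\tag{6}$$
Under (C1), shrink $\eta$ so that, if $q$ divides $h$, $\|R^h-I\|<\eta$ and $d\in U_j$ is a unit vector, then
$$R^hB_ud\equiv B_ud_h \pmod{V_{j-1}},\qquad d_h\in U_j,\quad |d_h-d|\le1/4.\tag{7}$$

A sufficiently long block of consecutive powers of $R$ is $\eta$-dense in $G$, and by translation so is every block of that length. The same argument applies to $R^q$ in the closure of its powers. Hence one number $L_0$ bounds the gaps of all the sets
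$$\{h:\|R^h-S\|<\eta\}\ \ (S\in G),\qquad \{h\in q\mathbb N:\|R^h-I\|<\eta\},\qquad s+q\mathbb N.$$
With $L=2M+L_0$, each of these sets contains allowed schedules with arbitrarily large $h_1$, for every $P$.

The next lemma is the category argument familiar from Liouville numbers.

**Lemma 2.** *For all large $h$, let $\Omega_h\subseteq G$ be an open set containing $R^h$. Then the elements that lie in infinitely many $\Omega_h$ are dense in $G$.*

*Proof.* Each set $\bigcup_{h\ge h_0}\Omega_h$ is open and dense. Apply Baire's theorem. ∎

Call a subspace $F\subseteq X_u$ *$\mathcal I$-winning* if $F\times\mathcal I\times G\subseteq O$.

**Lemma 3.** *Let $k\le r$. Suppose that $\mathcal I=\mathbb R$, or that $\mathcal I=[2,\infty)$ and $\chi(G)U_j=0$ for all $j\le k$. If $\{0\}$ is $\mathcal I$-winning, then so is $V_k$.*

*Proof.* Assume $k\ge1$. Increments in $U_1+\dots+U_k$ keep $a$ in $\mathcal I$ and can cancel any vector of $E=B_u(U_1+\dots+U_k)$. So $E$ is $\mathcal I$-winning.

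Suppose that $F+E$ is $\mathcal I$-winning, where $V_{j-1}+B_uU_j\subseteq F\subseteq V_j$ and $j\le k$. Under (C1), suppose also that $F$ is $R^q$-invariant. This holds for $j=1$ and $F=B_uU_1$. If $F=V_j$, we are done when $j=k$, and otherwise we pass to $V_j+B_uU_{j+1}$.

If $F\neq V_j$, the set $G'=\{S\in G:SB_uU_j\not\subseteq F\}$ is open and nonempty. It suffices to find $S\in G'$ for which $S^{-1}F+E$ is $\mathcal I$-winning, because $S^{-1}F+B_uU_j$ then has the same properties as $F$ and larger dimension. Note that $DF=F$, and that an increment takes any point of $S^{-1}F+E$ to some $S^{-1}z$ with $z\in F$.

Under (C1), take a power $S=R^s$ in $G'$. For all $h\equiv s\pmod q$, we have $\mathcal A^hS^{-1}z=D^hR^{h-s}z\in F$, as required.

Under (C2), let $\Omega_h$ consist of all $S$ such that $(\mathcal A^hS^{-1}z,a,\Gamma)\in O$ for all $z\in F$, $a\in\mathcal I$ and $\Gamma\in G$ with $|z|,|a|\le h$. This set is open by compactness, and it contains $R^h$. Lemma 2 gives an $S\in G'$ in infinitely many $\Omega_h$. For this $S$, each of the states in question has infinitely many winning offsets. ∎

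**Lemma 4.** *Every state of the auxiliary game lies in $O$.*

*Proof.* Let $k\in\{0,\dots,r\}$ be maximal with $\chi(G)U_j=0$ for all $j\le k$. By Lemma 3, $V=V_k$ is $[2,\infty)$-winning. By Lemma 3 again, it suffices to show that $\{0\}$ is $\mathbb R$-winning.

Put $U=U_{k+1}$ and $\rho=\rho_{k+1}$ if $k<r$, and $U=\mathbb R^m$ if $k=r$. Then $\mu>0$, in the second case by controllability. Choose $\Gamma_0$ and a unit vector $d\in U$ with $\chi(\Gamma_0)d=\mu$. From $y=0$, one round with $\delta=0$ achieves $\|\Gamma-\Gamma_0\|<\eta$.

*Case 1: $k=r$.* The increment $sd$, $s>0$, raises $a$ by at least $3s\mu/4$. Since $V=X_u$, this wins for large $s$.

*Case 2: $k<r$, under (C1).* Apply $-sd$, with offsets $h\in q\mathbb N$ such that $\|R^h-I\|<\eta$ and $\rho^h\ge4$. Then apply $s\rho^hd_h$. By (7), this puts $y$ in $V$. By (6) and (7), $a$ has risen by at least $-s\mu+s\rho^h\mu/2\ge s\mu$. This wins for large $s$.

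*Case 3: $k<r$, under (C2).* Put $e=B_ud$. Consider triples $(F,\ell,\Gamma)$, where $V+\mathbb Re\subseteq F\subseteq V_{k+1}$ and $\ell$ is a nonzero linear functional on $F$ that vanishes on $V$. Call the triple *good* if
$$y\in F,\quad \ell(y)>0,\quad \ell(y)+a\ge2\quad\Longrightarrow\quad (y,a,\Gamma)\in O .$$
The triple with $F=V+\mathbb Re$, $\ell(e)=-\mu$ and $\Gamma=\Gamma_0$ is good, since cancelling the $e$-component of $y$ raises $a$ by $\ell(y)$.

Given a good triple, let $\Omega_h$ consist of all $S$ such that $(\mathcal A^hS^{-1}z,a,R^hS^{-1}\Gamma)\in O$ whenever $z\in F$, $\ell(z)\ge1/h$ and $|z|,|a|\le h$. This set is open. It contains $R^h$ for large $h$, because $\ell(D^hz)=\rho^h\ell(z)$. Cancel the term $se$ below by an increment and use Lemma 2. For a dense set of $S$, we obtain
$$(S^{-1}z+se,\ a,\ S^{-1}\Gamma)\in O\qquad(z\in F,\ \ell(z)>0,\ s,a\in\mathbb R).\tag{8}$$

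If $F\ne V_{k+1}$, choose such an $S$ with $Se\notin F$. Then $F'=S^{-1}F\oplus\mathbb Re$, $\ell'(S^{-1}z+se)=\ell(z)$ and $S^{-1}\Gamma$ form a good triple of larger dimension.

We may therefore assume $F=V_{k+1}$. Since $Ge$ spans this space modulo $V$, we can choose $S$ with $\ell(Se)\ne0$. Taking $z=-sSe$ in (8), with the appropriate sign $s=\pm1$, gives $(0,a,S^{-1}\Gamma)\in O$ for all $a$. As $O$ is open and the tails of $R^h$ are dense, a round with $\delta=0$ leads into $O$ from every state with $y=0$. ∎

**4) Proposition 1 when $\mathcal A=R$ on $X_c$.** Increments $\delta_j$ at times $\tau_j$ take the component $\zeta\in X_c$ to $R^t(\zeta+\psi)$ at time $t$, where $\psi=\sum_jR^{-\tau_j}B_c\delta_j$. Apply Lemma 4 at $(y,0,I)$. For all $y$ and $p\neq0$, it gives a finite tree whose leaves satisfy $|y|<1$ and $\langle p,\psi\rangle>1$. By compactness, finitely many trees serve all $|y|\le1$ and $|p|=1$. Let $K_0>1$ bound $|\psi|$ on them, and put $\kappa=1/(4K_0^2)$.

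From any state, a scaled tree achieves $|y|<\kappa$. While $|\zeta|\ge1/4$, use the tree for $(y/\kappa,-\zeta/|\zeta|)$ with all increments multiplied by $\kappa$. It restores $|y|<\kappa$, and
$$|\zeta+\kappa\psi|^2\le|\zeta|^2-2\kappa|\zeta|+\kappa^2K_0^2\le|\zeta|^2-\kappa/4 .$$
After finitely many repetitions, $|\xi|<1/2$.

**5) Jordan blocks on the unit circle.** We remove these layer by layer, as is done for bounded controls in [13]. Write $D=I+N$ on $X_c$. If $N\ne0$, then $Z=\ker N\cap NX_c$ is nonzero and invariant, and $\mathcal A=R$ on $Z$. By induction on $\dim X_c$, Proposition 1 holds on $X/Z$, and we keep its constant $L$.

Run the resulting exponentially stabilizing strategy on $X$. The distance to $Z$ tends to zero. The $Z$-component evolves by an isometry with exponentially decaying forcing, so $|\xi(t)|\le K|\xi(0)|$ for some $K$.

Stop at the end of a round with $\xi=z+\xi'$, where $z\in Z$ and $|\xi'|\le1/(4K)$. Choose $z'\in X_c$ with $Nz'=z$. For $T\in\mathbb N$,
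$$\mathcal A^t(z-z'/T)=R^t\big((1-t/T)z-z'/T\big).$$
Restart the strategy as if the state were $\xi'+z'/T$. Some round ends at a time $t\in[T,T+\bar h]$. By linearity, the true state then satisfies
$$|\xi|\le\frac{\bar h|z|+(1+K)|z'|}{T}+\frac14 ,$$
which is less than $1/2$ for large $T$. This proves Proposition 1. ∎

### D. Proof of Theorems 3 and 4 and Corollary 1

Identify $\mathbb R^2$ with $\mathbb C$ so that $A$ acts as $\lambda$ and $(I-A)^{-1}B=1$. This gives (3). At a delivery, put $z=x-v$; the controller can choose any $z$ with $\operatorname{Im}z=\operatorname{Im}x$. At attempt $i$, the state is $v+z_i$ with $z_i=\lambda^{h_i}z$. For $\Delta_i=h_{i+1}-h_i$, direct expansion gives
$$\operatorname{Im}(\lambda^{\Delta_i})\,z_i=\operatorname{Im}z_{i+1}-\bar\lambda^{\Delta_i}\operatorname{Im}z_i .\tag{9}$$

**1) Failure of late controllers.** Let $\nu\rho^P>\rho+1$, which forces $P\geq1$. Take $\operatorname{Im}x(0)\ne0$ and deliver the first packet. At a delivery, define
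$$\Phi=\rho^{\Delta(t_k)}|\operatorname{Im}x(t_k)|\le|z_1| .$$
A late controller fixes each interval before it knows the fate of the packet. So if attempt $i$ is the next delivery, $\Phi$ becomes $\Phi_i=\rho^{\Delta_i}|\operatorname{Im}z_i|$, where $\Delta_{P+1}\ge1$ is the interval chosen at the last attempt. By (9),
$$\nu\rho^{P-1}\Phi\le\nu|z_P|\le\Phi_P+\Phi_{P+1}/\rho .$$
The network can thus multiply $\Phi$ by at least $\nu\rho^P/(\rho+1)>1$ in every round. Since $|x(t_{k+1})-x(t_{k+1}-1)|=|\lambda-1||z_1|/\rho$, the state is unbounded.

**2) The tower lower bound.** Let a prompt controller tolerate $P$ losses, and start as above. The network cannot double $|\operatorname{Im}x|$ forever. So it reaches a round with $z\ne0$ and $|\operatorname{Im}z_i|\le2|z|$ for all $i$. There, (9) gives $|\sin\Delta_i\theta|\le4\rho^{-h_i}$, and (2) yields
$$h_{i+1}>\Delta_i\ge(\nu_0\rho^{h_i}/4)^{1/\tau},\qquad 1\le i\le P .$$
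Fix $0<\gamma<(\log_2\rho)/\tau$. Since $h_i\ge i$, we have $\gamma\Delta_i\ge2^{\gamma h_i}$ from some index on, and this index does not depend on $P$. Hence $\log^*\Delta_P\ge P-O(1)$. The interval $\Delta_P$ occurs if the next $P$ packets are lost.

**3) Moves.** We construct the controllers of both theorems together. Put $\omega(\Delta)=1$ in the prompt case. In the late case, assume $\nu=0$ and put $\omega(\Delta)=\rho^{\Delta+PM}$.

A *move* starts at a delivery. It consists of a choice of $z$ and a schedule with $h_1\ge2M$ and $\Delta_i\ge M$. Set $\Delta_{P+1}=M$. For a prompt controller, a move is one round.

For a late controller, we arrange that every move starts at a delivery with committed interval $M$. At offset $M$, it resends the stored input, and then it follows the schedule. Each scheduled attempt carries $v=\operatorname{Re}x$. If attempt $i$ is delivered, an extra round follows, with offsets $\Delta_i,\Delta_i+M,\dots,\Delta_i+PM$ and committed intervals $M$. Its delivery starts the next move.

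In both cases, a move ends at a state $x^+$ such that, for some $i$,
$$|\operatorname{Im}x^+|\le\omega(\Delta_i)|\operatorname{Im}z_i|,\qquad 
|x^+-(x-z+z_i)|\le2\omega(\Delta_i)|\operatorname{Im}z_i| .\tag{10}$$

**4) Reducing the imaginary part.** Choose $h_1\in\{2M,2M+1\}$ with $s=|\sin h_1\theta|>0$. Choose $\Delta_1,\dots,\Delta_P\ge M$ successively with
$$\omega(\Delta_j)\rho^{h_j}|\sin\Delta_j\theta|\le2^{-j-2}s .\tag{11}$$
In the prompt case, this is possible by Dirichlet's approximation theorem. In the late case, it is possible because $\nu=0$ implies $\liminf_h|\operatorname{Im}\lambda^h|=0$.

The factors $\omega(\Delta_j)\rho^{h_j}$ increase with $j$. Summing (11) over $j\ge i$ therefore gives
$$\omega(\Delta_i)\rho^{h_i}|\sin((h_{P+1}-h_i)\theta)|\le s/4$$
for all $i$. In particular, $|\sin h_{P+1}\theta|\ge s/2$. Take
$$z=-(\operatorname{Im}x)\,e^{-\mathrm ih_{P+1}\theta}/\sin(h_{P+1}\theta).$$
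By (10), this move at least halves $|\operatorname{Im}x|$. It shifts $x$ by at most $K_1|\operatorname{Im}x|$, where $K_1=1+2(\rho^{h_{P+1}}+1)/s$. Any number of repetitions shifts $x$ by at most $2K_1|\operatorname{Im}x|$ in total.

**5) Reducing the real part.** Let $\varepsilon=1/(12+8K_1)$, and fix an integer $M_0\ge2M$ with $\rho^{M_0}\ge4$. Build a second schedule backwards. With $\Delta'_{P+1}=M$, choose $\Delta'_P,\dots,\Delta'_1$ and $\Delta'_0=h'_1$, all at least $M_0$, such that
$$|e^{\mathrm i\Delta'_j\theta}-1|\le\frac{\varepsilon}{(P+1)\max_{i>j}\omega(\Delta'_i)} .$$
Dirichlet's theorem allows this for every $\theta$. Then $|e^{\mathrm ih'_i\theta}-1|\le\varepsilon/\omega(\Delta'_i)$ for all $i\geq1$. Put $\bar\omega=\max_{i\ge1}\omega(\Delta_i')$ and $\kappa=\rho^{-h'_{P+1}}/8$.

Suppose $\operatorname{Re}x>1/4$ and $|\operatorname{Im}x|\le\kappa\varepsilon/\bar\omega$. Use this schedule with $z=-\kappa+\mathrm i\operatorname{Im}x$. For the realized offset $h=h_i'$,
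$$|z_i+\kappa\rho^h|\le2\kappa\varepsilon\rho^h/\omega(\Delta'_i).$$
Then repeat step 4 until $|\operatorname{Im}x|\le\kappa\varepsilon/\bar\omega$ again. By (10), the total change of $\operatorname{Re}x$ differs from $\kappa-\kappa\rho^h$ by at most $(6+4K_1)\varepsilon\kappa\rho^h=\kappa\rho^h/2$. So $\operatorname{Re}x$ decreases by an amount in $[\kappa,1/4]$. The case $\operatorname{Re}x<-1/4$ is symmetric.

Starting from $|x|=1$, steps 4 and 5 thus achieve $|x|<1/2$ in bounded time, with bounded states and inputs. Transmit every $M$ steps until the first delivery, then scale and repeat this procedure. The resulting controller tolerates $P$ losses, which completes the proof of Theorem 3.

**6) The tower upper bound.** In the prompt case, Dirichlet's theorem allows
$$\Delta_j\le M\lceil\pi2^{j+2}\rho^{h_j}/s\rceil,\qquad \Delta'_j\le M_0\lceil2\pi(P+1)/\varepsilon\rceil .$$
Since $j\le h_j$, there is a $K_2$, independent of $P$, with $h_{j+1}\le K_2^{h_j}$ and $\Delta'_j\le K_2^{h_{P+1}}$. Choose $\gamma\geq1$ with $\gamma K_2\le2^\gamma$. Then $\gamma h_{j+1}\le2^{\gamma h_j}$ and $\gamma\Delta_j'\le2^{\gamma h_{P+1}}$. Hence $\log^*\Delta^*(P)\le P+O(1)$, and Theorem 4 follows.

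**7) Corollary 1.** Assume $X_u\neq0$, since otherwise both conditions are vacuous. For $m=1$, (C2) at $V=0$ puts $B_u$ in a sum of eigenspaces of one modulus. By controllability, this sum is the whole space and the eigenvalues are simple. Conversely, if they are simple and have one modulus, then the nonzero vector $\bar B$ has the required form on every quotient. The argument for (C1) is the same.

Now let $A$ have algebraic entries, and suppose that late controllers tolerate every $P$. By Theorem 2, (C2) holds. Each nonreal unstable eigenvalue gives a quotient that is an oscillator. Step 1 uses a single initial state, so it also applies to controllers that see the full plant. Hence $\nu=0$ for each such eigenvalue, and Baker's bound (2) forces $\theta/\pi$ to be rational. All ratios of unstable eigenvalues are therefore roots of unity, and (C1) holds. The converse follows from Theorem 1. ∎
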